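# MINIMAX-OPTIMAL REGRET IN REGULAR NONLINEAR CONTEXTUAL DECISION PROBLEMS AT LONG HORIZONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

What replaces the factor $\min\{d,\log K\}$ of linear contextual bandits when rewards and observations are nonlinear, as in assortment selection or reinforcement learning? Can curvature be kept out of the leading term? We answer both questions for *regular* models. These have finitely many actions and outcomes, observed rewards, and positive analytic outcome probabilities. Each action identifies a fixed linear projection of the model parameter, with nonsingular Fisher information. Oblivious contexts map an unknown $d$-dimensional vector affinely into a sufficiently large compact parameter region.

We associate with each model a Gaussian information ratio $\Psi_d$. If $\Psi_d>0$ and $T\ge T_0d^{10}$, the minimax regret is $\Theta(\sqrt{\Psi_d\,dT\log T})$. The constants are universal, and only $T_0$ depends on the problem. A deterministic algorithm attains this rate with at most $18d\log T$ policy updates. For episodic Markov decision processes with $S\ge3$ states, $A\ge2$ actions, horizon $H$, positive transition probabilities, and nonnegative rewards totaling at most one, we obtain $\Psi_d\asymp\min\{d,\log(SAH),H\log A\}$. Finally, smoothness alone does not suffice: without the linear-projection condition, the true coefficient can be exponentially larger than $\Psi_d$.

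## 1 INTRODUCTION

For $K$-armed linear contextual bandits with oblivious contexts and $T\ge d^{2+\delta}$, Anonymous (2026) showed that the minimax regret has order $\sqrt{dT\log T\min\{d,\log K\}}$. The last factor enters their upper bound through an inequality comparing a Gaussian maximum with the information supplied by one action. This suggests that $\min\{d,\log K\}$ is one value of a quantity that can be defined for every model.

Many contextual problems are nonlinear. A customer's choice among products follows a logit law, and the value of a policy is a polynomial in the transition probabilities. Standard guarantees for such problems have order $d\sqrt T$, or pay polynomially for the size or curvature of the model.

Linearizing the model does not immediately help. To make the linearization error as small as $T^{-1/2}$, one must know the parameter to accuracy $T^{-1/4}$. In directions that only bad actions reveal, this takes about $\sqrt T$ costly rounds, with a model-dependent constant. The linearization then costs as much as the regret being measured.

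We therefore ask:

1. *Does one quantity determine the minimax regret of nonlinear contextual problems up to universal constants?*
2. *What structure is needed for this quantity to depend only on gaps and first derivatives?*

**Our contributions.** The first three results hold under Assumption 1, for oblivious contexts, sufficiently large parameter regions, and $T\ge T_0d^{10}$.

- **A characterization for every regular model.** The minimax regret is $\Theta(\sqrt{\Psi_d\,dT\log T})$ whenever $\Psi_d>0$ (Theorem 1). The lower bound holds for each model separately.
- **An optimal algorithm with few updates.** `PRISM` (Pilot-Regularized, Information-priced Score Method) attains the rate with $\mathcal O(d\log T)$ policy updates. It linearizes each action only as accurately as that action's gap requires.
- **Sharp rates for three families.** We compute $\Psi_d$ up to constants for Bernoulli generalized linear bandits, logit assortments of at most $\sqrt N$ out of $N$ items, and episodic Markov decision processes (MDPs) with positive transition probabilities (Theorem 2).
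- **A limit to first-order theory.** There are analytic models with Fisher information of constant rank for which $\Psi_d=\mathcal O(\log n)$, while the true coefficient is $\Omega(n/\log n)$ when $d\ge2n$ (Theorem 3).

We do not quantify $T_0$, which may be very large. We claim neither computational efficiency nor minimality of the update count.

## 2 RELATED WORK

**Linear models.** The closest work is Anonymous (2026). From it we take the comparison between Gaussian maxima and information, and the rule that a finer layer must not trigger a refresh of a coarser one. Their linear result covers shorter horizons than ours. Independent layers originate with Auer (2002) and Chu et al. (2011), and determinant-triggered updates with Abbasi-Yadkori et al. (2011). Our lower bounds use the scale hierarchy of Li et al. (2024) and Ruan et al. (2021). Obliviousness matters: Jin (2026) shows that adaptive contexts cost a polynomial factor in $K$ even for linear rewards.

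**Nonlinear models.** Bounds of order $\widetilde{\mathcal O}(d\sqrt T)$ are known for logistic bandits (Faury et al., 2020), logit assortments (Lee & Oh, 2024), and linear mixture MDPs (Ayoub et al., 2020; Zhou & Gu, 2022). These bounds need neither oblivious contexts nor a horizon threshold like ours, and the MDP bounds allow zero transition probabilities. Within our setting, we replace one factor of $\sqrt d$ by the square root of a logarithm. Dependence on $\sqrt d$ was obtained under stochastic contexts by Li et al. (2017), Jun et al. (2021), and Oh & Iyengar (2021). Modi & Tewari (2020) study contextual MDPs with generalized linear transitions.

**General complexity measures.** Our coefficient is an offset information ratio (Russo & Van Roy, 2016), or a decision-estimation coefficient (Foster et al., 2021), restricted to Gaussian priors on the linearized model. The restriction is needed, since the unrestricted coefficient of $K$ arms is linear in $K$. Wagenmaker et al. (2021) use Gaussian width in linear bandits, and Kirschner et al. (2023) treat general linear feedback. We know of no earlier characterization up to universal constants for a general class of nonlinear contextual models.

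**Estimation and exploration.** We use Le Cam's one-step estimator (van der Vaart, 1998), least-squares confidence sets (Russo & Van Roy, 2013), and quadratic exploration bonuses (Jun et al., 2017; Oh & Lee, 2026). Our use of a log-Sobolev inequality to bound posterior information follows Aras et al. (2019).

## 3 PRELIMINARIES AND MAIN RESULTS

### 3.1 Model and feedback protocol

A *model* has a finite action set $\mathcal A$, an open convex set $\mathcal W\subset\mathbb R^m$, and outcome laws $P_a(\cdot\mid w)$ on finite sets $\mathcal Y_a$ for $w\in\mathcal W$. It also has a nonempty semialgebraic class $\mathcal R$ of reward functions $r(a,y)\in[0,1]$, which may be a singleton.

**Assumption 1** (Regularity). *For each $a$ there is an orthogonal projection $\Pi_a$ such that $P_a(\cdot\mid w)=Q_a(\cdot\mid\Pi_aw)$. The family $Q_a$ on $\Pi_a\mathcal W$ is strictly positive, real-analytic, and injective, with nonsingular Fisher information.*

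Write $\sigma_a(y;w)=\nabla_w\log P_a(y\mid w)$ for the score and $F_a(w)$ for its covariance. Suppressing $r$, put
$$f_a(w)=\sum_yr(a,y)P_a(y\mid w),\qquad \Delta_a(w)=\max_bf_b(w)-f_a(w).$$

Fix a compact polytope $\mathcal K\subset\mathcal W$ and a number $R_X>0$. An *instance* consists of $\theta\in\mathbb R^d$ and contexts $(r_t,b_t,X_t)\in\mathcal R\times\mathbb R^m\times\mathbb R^{m\times d}$, all fixed in advance, such that
$$\|\theta\|\le1,\qquad\|X_t\|_{\rm op}\le R_X,\qquad w_t:=b_t+X_t\theta\in\mathcal K.$$
In round $t$ the learner sees the context, chooses $a_t$, and receives an independent outcome $y_t\sim P_{a_t}(\cdot\mid w_t)$. Its regret is $R_T=\sum_t\Delta_{a_t}(w_t)$, with gaps computed from $r_t$. Let $\mathfrak R_T$ be the minimax expected regret over randomized learners that know $T,d,\mathcal K,R_X$ and the model.

A *policy update* reads the pending outcomes and replaces the map from contexts to actions. Update times may depend on past contexts and actions.

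Throughout, $g\sim N(0,I_d)$, and $\|\cdot\|_p$ applied to a scalar random variable is its $L_p$ norm. The symbols $c,C,\asymp$ involve universal constants. The symbol $\kappa$ denotes constants that depend only on the model, $\mathcal K$, and $R_X$. "Large $T$" means $T\ge T_0d^{10}$, where $T_0$ has the same dependence as $\kappa$.

### 3.2 The minimax rate and its scope

Given $r\in\mathcal R$, $v\in\mathcal W$, and $M\in\mathbb R^{m\times d}$, define
$$\xi_a=\langle\nabla f_a(v),Mg\rangle,\qquad I_a=\operatorname{tr}(M^\top F_a(v)M),$$
$$W(M)=\mathbb E\max_a\{\xi_a-\Delta_a(v)\},\qquad\phi_\gamma(M)=\max_a\{\gamma I_a-\Delta_a(v)\}\ge0.$$
In the linearized model with prior $N(v,MM^\top)$, action $a$ has Bayes regret $W(M)+\Delta_a(v)$ and supplies information $I_a$. Set
$$G_{\mathcal K}(\gamma)=\sup_{r\in\mathcal R,\,v\in\mathcal K,\,M}\{W(M)-\phi_\gamma(M)\}.\tag{1}$$

**Lemma 1.** *We have $0\le\gamma G_{\mathcal K}(\gamma)\le\min\{d,\log(2|\mathcal A|)\}$, and $\Psi_d(\mathcal K)=\lim_{\gamma\to\infty}\gamma G_{\mathcal K}(\gamma)$ exists.*

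The *Gaussian information ratio* of the model is $\Psi_d=\sup_{\mathcal K}\Psi_d(\mathcal K)$. Only $MM^\top$ matters in (1), so $G_{\mathcal K}$ is the same for all $d\ge m$. Thresholds derived from it can therefore be chosen independently of $d$.

**Theorem 1** (Minimax regret of a regular model). *Every regular model has a polytope $\mathcal K_0\subset\mathcal W$ with the following property. For every $\mathcal K\supseteq\mathcal K_0$ and $R_X>0$ there is $T_0$ such that, whenever $\Psi_d>0$ and $T\ge T_0d^{10}$,*
$$c\sqrt{\Psi_d\,dT\log T}\ \le\ \mathfrak R_T\ \le\ C\sqrt{\Psi_d\,dT\log T}.$$
*`PRISM` attains the upper bound for every $\mathcal K$, with at most $18d\log T$ policy updates on every sample path.*

We apply the theorem to three regular families.

- **Generalized linear bandits.** Arm $a\in[K]$ gives a Bernoulli reward with mean $\mu(w_a)$. The link $\mu$ is analytic on an open interval, with $0<\mu<1$ and $\mu'>0$.
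- **Logit assortments.** An action is a nonempty set $a$ of at most $k$ out of $N$ items. Item $i\in a$ is bought with probability $e^{w_i}/(1+\sum_{j\in a}e^{w_j})$. Revenues in $[0,1]$ are part of the context.
- **Episodic MDPs.** There are $S$ states, $A$ actions, $H$ transitions, and a fixed initial state. The learner chooses a deterministic Markov policy and observes its trajectory. The parameter $w$ lists the strictly positive, step-dependent transition laws, in affine or logit coordinates. The context gives nonnegative step rewards and terminal rewards, whose sum is at most one on every trajectory.

**Theorem 2** (Three families). *The ratios are given by Table 1. For assortments, the upper bound holds for every $k$.*

Table 1: Coefficients in the minimax rate of Theorem 1.

| Model | Range | Order of $\Psi_d$ |
|---|---|---|
| Generalized linear bandits | $K\ge2$ | $\sup\mu(1-\mu)\cdot\min\{d,\log K\}$ |
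| Logit assortments | $N\ge2$, $k\le\sqrt N$ | $\min\{d,\log N\}$ |
| Episodic MDPs | $S\ge3$, $A\ge2$, $H\ge1$ | $\min\{d,\log(SAH),H\log A\}$ |

Assumption 1 says that the parameters an action cannot distinguish form a flat set. This cannot be weakened to a smooth set.

**Theorem 3** (Curved level sets). *For each $n\ge16$ there is a positive analytic model in which every $F_a(w)$ has rank one and $\Psi_d\le\log(2n^2)$. In this model, for $d\ge2n$, sufficiently large $\mathcal K$, and large $T$,*
$$\mathfrak R_T\ge c\sqrt{(n/\log n)\,dT\log T}.$$

## 4 ALGORITHM: PRISM

### 4.1 Design principles

A *pilot* estimates $\Pi_aw_t$ to squared accuracy about $\beta(\beta+\Delta_a)$, where $\beta=T^{-1/3}$. This costs only $\widetilde{\mathcal O}(d^2T^{1/3})$ regret, because bad actions need little accuracy. By flatness, it suffices to linearize action $a$ even if the rest of $w_t$ is unknown.

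A cascade of *layers* then refines the gap estimates. Each layer explores when the information in an action is worth more than its cost, as estimated by the preceding layer. No action is eliminated.

### 4.2 Algorithm description

**Parameters.** Set
$$\psi=2\Psi_d,\quad D=2d\log T,\quad\gamma=\sqrt{\psi T/D},\quad\varepsilon=\psi/\gamma=\gamma D/T,\quad q_j=2^{(5/4)^j}.$$
Thus $q_{j+1}^4=q_j^5$. Lemma 3 specifies $\Lambda=\kappa d\log T$ and a constant $B$. Let $L$ be the least integer with $\varepsilon q_L^4\ge B\beta$. The layers are $L-1,\dots,0$, from coarse to fine, and index $L$ denotes the pilot.

**Pilot.** Its design is $U=I+\sum_sX_s^\top\Pi_{a_s}X_s$, summed over its assigned rounds. A refresh stores $\bar U=U$ and a minimizer $\bar\vartheta$ of
$$\sum_s\|e_{y_s}-P_{a_s}(\cdot\mid b_s+X_s\vartheta)\|^2,$$
subject to $\|\vartheta\|\le1$ and $b_s+X_s\vartheta\in\mathcal K$ for those rounds. Here $e_y$ is the indicator vector of $y$. Initially $\bar\vartheta=0$.

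In round $t$, let $\vartheta_t$ be the projection of $\bar\vartheta$, in the norm $\|x\|_{\bar U}=(x^\top\bar Ux)^{1/2}$, onto $\{\vartheta:b_t+X_t\vartheta\in\mathcal K\}$. Define
$$v_t=b_t+X_t\vartheta_t,\qquad\widehat\Delta_L(a)=\Delta_a(v_t),$$
$$u_t(a)^2=\Lambda\operatorname{tr}(\bar U^{-1}X_t^\top\Pi_aX_t),\qquad H_t(a)=X_t^\top F_a(v_t)X_t.$$

**Layers.** Layer $j$ has design $V_j=\bar U/\Lambda+\sum_sH_s(a_s)$, summed over its assigned rounds. Initialization and each refresh store $\bar V_j=V_j$ and
$$\widehat\theta_j=\bar V_j^{-1}\Big(\bar U\bar\vartheta/\Lambda+\sum_s\big[H_s(a_s)\vartheta_s+X_s^\top\sigma_{a_s}(y_s;v_s)\big]\Big).\tag{2}$$
In round $t$, put
$$\mathcal I_j(a)=\operatorname{tr}(\bar V_j^{-1}H_t(a)),\qquad\widehat f_a=f_a(v_t)+\langle\nabla f_a(v_t),X_t(\widehat\theta_j-\vartheta_t)\rangle.$$
Let $\widehat\Delta_j(a)$ be $\max_b\widehat f_b-\widehat f_a$, clipped to $[\tfrac12\widehat\Delta_L(a)-B\beta,\,1]$.

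**Algorithm 1: `PRISM`, round $t$.** Ties follow a fixed order.

1. If $\det U>2\det\bar U$, refresh the pilot and then every layer. Otherwise refresh each layer $j$ with $\det V_j>q_j\det\bar V_j$.
2. Observe the context. If $\max_a\{u_t(a)^2/\beta-\widehat\Delta_L(a)\}>\beta$, play a maximizer, assign the round to the pilot, and end the round.
3. For $j=L-1,\dots,0$: if $\max_a\{\gamma q_j^{-3}\mathcal I_j(a)-\widehat\Delta_{j+1}(a)\}>\varepsilon q_j^5$, play a maximizer, assign the round to layer $j$, and end the round.
4. Play a minimizer of $\widehat\Delta_0$ and discard the outcome.

A round *passes level $j$* if it is assigned to none of $L,\dots,j$.

## 5 REGRET AND POLICY UPDATE ANALYSIS

Assume that $T$ is large. Within a round write $\Delta_a=\Delta_a(w_t)$, and let $a^\star$ be an optimal action. The error of level $j$ is
$$\mathcal E_j=\max_a\{|\widehat\Delta_j(a)-\Delta_a|-\Delta_a/2\}\in[0,1].$$
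By definition,
$$\Delta_a\le2\widehat\Delta_j(a)+2\mathcal E_j,\qquad\widehat\Delta_j(a)\le\tfrac32\Delta_a+\mathcal E_j.\tag{3}$$

We use two standard matrix facts. For $H\succeq0$,
$$\min\{1,\operatorname{tr}(V^{-1}H)\}\le2\log\frac{\det(V+H)}{\det V}.\tag{4}$$
Also, $\bar V\preceq V$ and $\det V\le q\det\bar V$ imply $V\preceq q\bar V$. All our designs lie between $I/\Lambda$ and $\kappa TI$, so each log determinant grows by at most $D$.

### 5.1 The pilot linearizes at negligible cost

**Lemma 2.** *For $v,w\in\mathcal K$ and $x=\|\Pi_a(w-v)\|$,*
$$x/\kappa\le\|P_a(\cdot\mid w)-P_a(\cdot\mid v)\|\le\kappa x,\qquad\Pi_a/\kappa\preceq F_a(v)\preceq\kappa\Pi_a.$$
*The quantities $f_a,\nabla f_a,F_a$ change by at most $\kappa x$ between $v$ and $w$. The first-order Taylor remainders of $P_a$ and $f_a$ are at most $\kappa x^2$. Probabilities are at least $1/\kappa$. Scores and reward gradients have norm at most $\kappa$ and lie in the range of $\Pi_a$.*

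The proof is in Section A. In particular, for small $x$,
$$P_a(\cdot\mid w)\le2P_a(\cdot\mid v),\qquad F_a(w)\preceq2F_a(v).\tag{5}$$

Every round that passes the pilot satisfies
$$u_t(a)^2\le\beta(\beta+\widehat\Delta_L(a))\le2\beta\quad\text{for all }a.\tag{6}$$

**Lemma 3** (Pilot guarantees). *For suitable $\Lambda$ and $B$, there is an event $\mathcal G$, determined by the pilot's outcomes and of probability at least $1-1/T$, on which the following hold.*

1. *Every pilot snapshot has $\|\bar\vartheta-\theta\|_{\bar U}^2\le\Lambda$, and $\|\Pi_a(w_t-v_t)\|\le u_t(a)$ for all $t,a$.*
2. *The pilot's rounds have total regret at most $\kappa d^2T^{1/3}\log^2T$.*
3. *In every other round, $\mathcal E_L\le B\beta$ and $\Delta_a\ge\frac12\widehat\Delta_L(a)-B\beta$.*

*Proof.* Extend $P_a$ outside $\mathcal K$ by composing with the Euclidean projection onto $\mathcal K$. For pilot rounds, put
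$$\mu_s(\vartheta)=P_{a_s}(\cdot\mid b_s+X_s\vartheta)-P_{a_s}(\cdot\mid w_s),\qquad\nu_s=e_{y_s}-P_{a_s}(\cdot\mid w_s).$$
By Hoeffding's lemma, $\exp\sum_s(\langle\nu_s,\mu_s\rangle-\|\mu_s\|^2/4)$ is a supermartingale for each $\vartheta$. Apply Ville's inequality on a $1/T$-net of the unit ball of size at most $(3T)^d$. Moving to the nearest net point changes the sums by at most $\kappa$. Hence, with probability at least $1-1/T$, all prefixes and all $\|\vartheta\|\le1$ satisfy
$$\sum_s\langle\nu_s,\mu_s\rangle\le\tfrac14\sum_s\|\mu_s\|^2+\kappa d\log T.$$
At the least-squares solution, $\sum_s\|\mu_s\|^2\le2\sum_s\langle\nu_s,\mu_s\rangle$. Lemma 2 then gives $\|\bar\vartheta-\theta\|^2_{\bar U}\le\Lambda$. Projection onto a convex set containing $\theta$ does not increase this distance, so part 1 follows by Cauchy–Schwarz.

In a pilot round, $a_t$ maximizes $f_a(v_t)+u_t(a)^2/\beta$, and $u_t(a_t)>\beta$. Moreover,
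$$|f_a(v_t)-f_a(w_t)|\le\kappa u_t(a)\le u_t(a)^2/\beta+\kappa\beta.$$
Applying this to $a^\star$ and $a_t$ gives $\Delta_{a_t}\le\min\{1,\kappa u_t(a_t)^2/\beta\}$. Since $U\preceq2\bar U$, summing with (4) gives $\kappa\Lambda D/\beta$. This is part 2.

In the other rounds, (6) gives $|f_a(v_t)-f_a(w_t)|\le\frac14\widehat\Delta_L(a)+\kappa_1\beta$ for a constant $\kappa_1$. The optimal values at $v_t$ and $w_t$ thus differ by at most $\kappa_1\beta$. Therefore $|\widehat\Delta_L(a)-\Delta_a|\le\frac14\widehat\Delta_L(a)+2\kappa_1\beta$, and part 3 holds with $B=3\kappa_1$. ∎

### 5.2 Exploration and update budgets

**Lemma 4.** *On every sample path there are at most $18d\log T$ updates, and*
$$\sum_{t\text{ assigned to }j}\big(\widehat\Delta_{j+1}(a_t)+\varepsilon q_j^5\big)\le2T\varepsilon q_j^{-2}.\tag{7}$$
*In particular, layer $j$ receives at most $2Tq_j^{-7}$ rounds.*

*Proof.* By the assignment rule and $V_j\preceq q_j\bar V_j$, each summand is at most $\gamma q_j^{-2}\operatorname{tr}(V_j^{-1}H_t(a_t))$. Since $V_j\succeq\bar U/\Lambda$, this trace is at most $\kappa u_t(a_t)^2\le1$. Now (4) and $\gamma D=T\varepsilon$ give (7).

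The pilot requests at most $D/\log2$ updates, and layer $j$ at most $D/\log q_j$. The total is at most $6D/\log2\le18d\log T$. ∎

### 5.3 Conditional independence and one-step errors

Give each level its own independent sequence of uniform random variables, and generate the outcomes of its assigned rounds from that sequence. This does not change the law of the run.

Fix $j<L$ and condition on the sequences of levels $L,\dots,j+1$, within $\mathcal G$. The tests and refreshes at levels $L,\dots,j$ use no outcome of layer $j$ or of a finer layer. By induction over rounds, layer $j$'s assigned rounds, actions, designs, and refresh times are therefore fixed. Its outcomes remain independent, with laws $P_{a_s}(\cdot\mid w_s)$. Lemmas 5 and 6 hold under this conditioning.

**Lemma 5.** *For any snapshot, let $\zeta=\bar V_j^{1/2}(\widehat\theta_j-\theta)$. There is an event $\mathcal T$ of probability at least $1-T^{-4}$ such that $\zeta'=\zeta\mathbf 1_{\mathcal T}$ satisfies $\mathbb P(|\langle x,\zeta'\rangle|>s)\le2e^{-s^2/C}$ for all unit $x$ and $s\ge0$.*

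*Proof.* Expand $P_{a_s}(\cdot\mid w_s)$ around $v_s$. By Lemmas 2 and 3,
$$\sigma_{a_s}(y_s;v_s)=F_{a_s}(v_s)(w_s-v_s)+\iota_s+\eta_s.$$
Here $\iota_s$ is deterministic with $\|\iota_s\|\le\kappa u_s(a_s)^2$. The $\eta_s$ are independent, centered, and bounded by $\kappa$, with covariance at most $2F_{a_s}(v_s)$ by (5). Both vectors lie in the range of $\Pi_{a_s}$. Substituting in (2) gives
$$\zeta=\bar V_j^{-1/2}\bar U(\bar\vartheta-\theta)/\Lambda+\bar V_j^{-1/2}\sum_sX_s^\top\iota_s+\sum_s\bar V_j^{-1/2}X_s^\top\eta_s.$$

The first term has norm at most one by Lemma 3.

Since $\sum_sX_s^\top\Pi_{a_s}X_s\preceq\kappa\bar V_j$, the second has squared norm at most $\kappa\sum_su_s(a_s)^4$. Clipping ensures $\widehat\Delta_L\le2\widehat\Delta_{j+1}+2B\beta$. Thus (6) and (7) bound this squared norm by
$$\kappa\beta^2\sum_s\big(\beta^2+\widehat\Delta_{j+1}(a_s)\big)\le\kappa T^{1/3}(\beta^2+\varepsilon)\le1.$$

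Call the third term $\zeta_0$. Its covariance is at most $2I$. Each summand has norm at most $\tau=\kappa\sqrt\beta$, by (6) and because $\bar V_j$ dominates every earlier $\bar U/\Lambda$. Bernstein's inequality gives
$$\mathbb P(|\langle x,\zeta_0\rangle|>s)\le2e^{-s^2/6}\qquad(s\le3/\tau).$$
Take $\mathcal T=\{\|\zeta_0\|\le3/\tau\}$. Then $\zeta_0\mathbf 1_{\mathcal T}$ satisfies this bound for all $s$. A union bound over coordinates gives $\mathbb P(\mathcal T^c)\le2d\exp(-3/(2d\tau^2))\le T^{-4}$. ∎

### 5.4 The Gaussian ratio controls gap errors

**Lemma 6.** *There is a universal $C_1\ge1$ such that, in every round that passes the pilot and for every $p\in[T^{1/4},\gamma]$,*
$$\|\mathcal E_j\|_4\le C_1(\psi/p+\phi),\qquad\phi=\max_a\{p\,\mathcal I_j(a)-\Delta_a\}.$$

*Proof.* Let $M=X_t\bar V_j^{-1/2}$. By Lemma 2,
$$\widehat f_a-f_a(w_t)=\langle\nabla f_a(w_t),M\zeta\rangle+\delta_a,\qquad|\delta_a|\le\kappa u_t(a)^2+\kappa u_t(a)\sqrt{\mathcal I_j(a)}\,\|\zeta\|.$$
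Define
$$\chi_a(x)=\langle\nabla f_a(w_t)-\nabla f_{a^\star}(w_t),Mx\rangle,\qquad Z(x)=\max_a\{|\chi_a(x)|-\Delta_a/4\}.$$
With $z_a=\chi_a(\zeta)+\delta_a-\delta_{a^\star}$, the unclipped gap estimate equals $\max_b(z_b-\Delta_b)+\Delta_a-z_a$. The clipping interval contains $\Delta_a$ by Lemma 3. Therefore
$$\mathcal E_j\le2\max_a\{|z_a|-\Delta_a/2\}\le2Z(\zeta)+4\max_a\{|\delta_a|-\Delta_a/4\}.\tag{8}$$
Since $\mathcal E_j\le1$, the event $\mathcal T^c$ contributes at most $1/T\le\psi/p$ in $L_4$. We may thus replace $\zeta$ by $\zeta'$, and cap $Z$ at one.

*The remainder.* By (6) and Lemma 3, $u_t(a)^2\le\kappa\beta^2+2\beta\Delta_a$. Using also $u_t(a)^2\le2\beta$ and the arithmetic–geometric mean inequality,
$$|\delta_a|\le\kappa\beta^2+\Delta_a/8+p\,\mathcal I_j(a)/8+\kappa\beta\|\zeta'\|^2/p.$$
The last maximum in (8) therefore has $L_4$ norm at most $\phi/8+\kappa\beta^2+\kappa\beta d/p\le\phi+\psi/p$.

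*The linear term.* Choose $p_0$ such that $G_{\mathcal K}(p')\le\psi/p'$ for all $p'\ge p_0$. Put $s_0=16\psi/p+\phi$, and let $1\le\lambda^2\le p/(32p_0)$. Apply (1) at the point $w_t$ and price $p/(32\lambda^2)$. By symmetry and (5),
$$\mathbb EZ(\lambda g)\le\tfrac12W(4\lambda M)\le\tfrac12(32\lambda^2\psi/p+\phi)\le\lambda^2s_0.$$
Consider the seminorm
$$N(x)=\max_a\frac{|\chi_a(x)|}{\lambda^2s_0+\Delta_a/4}.$$
It satisfies $N(\lambda g)\le1+Z(\lambda g)/(\lambda^2s_0)$, so $\mathbb EN(g)\le2/\lambda$. Lemma 5 and Talagrand's comparison theorem (Section A) give
$$\mathbb P\big(Z(\zeta')>\lambda^2s_0\big)=\mathbb P\big(N(\zeta')>1\big)\le(C/\lambda)^{10}.$$
Integrate this tail up to the largest allowed $\lambda$, and use the cap beyond it:
$$\mathbb E\min\{Z(\zeta'),1\}^4\le Cs_0^4+\kappa p^{-5}\le C's_0^4.\qquad∎$$

### 5.5 Completion of the upper bound

Let $e_j$ be the largest, over rounds, of the unconditional $L_4$ norm of $\mathcal E_j\mathbf 1\{\mathcal G,\text{ the round passes level }j\}$. Lemma 3 gives $e_L\le\varepsilon q_L^4$.

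If a round passes level $j<L$, then by (3), for every $a$,
$$\gamma q_j^{-3}\mathcal I_j(a)\le\varepsilon q_j^5+\tfrac32\Delta_a+\mathcal E_{j+1}.$$
This event is determined by the conditioning of Section 5.3. Apply Lemma 6 with $p=\gamma/(2C_1q_j^4)$, which is at least $\psi/(2C_1B\beta)\ge T^{1/4}$. The last display gives $\phi\le(\varepsilon q_j^5+\mathcal E_{j+1})/(2C_1q_j)$. Hence
$$e_j\le2C_1^2\varepsilon q_j^4+\frac{\varepsilon q_j^5+e_{j+1}}{2q_j}.$$
Since $q_{j+1}^4=q_j^5$, downward induction yields $e_j\le(4C_1^2+1)\varepsilon q_j^4$.

By (3), Lemma 4, and Hölder's inequality, the expected regret of layer $j$'s rounds on $\mathcal G$ is at most
$$4T\varepsilon q_j^{-2}+2(2Tq_j^{-7})^{3/4}T^{1/4}e_{j+1}\le CT\varepsilon q_j^{-1/4}.$$
These bounds sum to $CT\varepsilon$.

In an unassigned round, $\widehat\Delta_0(a_t)\le\widehat\Delta_0(a^\star)\le\mathcal E_0$, so the regret is at most $4\mathcal E_0$. Adding the pilot's rounds and the event $\mathcal G^c$,
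$$\mathbb ER_T\le CT\varepsilon+\kappa d^2T^{1/3}\log^2T+1\le C'\sqrt{\Psi_d\,dT\log T}.$$
This proves the upper bound in Theorem 1. Section B proves the lower bound, and Sections C and D prove Theorems 2 and 3.

## A EXTERNAL INPUTS AND BASIC TOOLS

Auxiliary notation is local to each appendix. We use three external results.

- **Talagrand's comparison theorem** (Vershynin, 2018, Section 8.6). Suppose $\mathbb P(|\langle x,\zeta\rangle|>s)\le2e^{-s^2/C}$ for all unit $x$ and $s\ge0$. Then every seminorm $N$ satisfies $\|N(\zeta)\|_{10}\le C'\mathbb EN(g)$, where $C'$ depends only on $C$.
- **Log-Sobolev inequality** (Bakry et al., 2014). Let $\mu$ be a standard Gaussian conditioned on a cube, and let $\nu$ have a smooth positive density $h$ with respect to $\mu$. Then $\mathrm{KL}(\nu\|\mu)\le\frac12\mathbb E_\nu\|\nabla\log h\|^2$.
- **O-minimality** (van den Dries & Miller, 1996). A function of one real variable that is first-order definable from polynomials and analytic functions restricted to compact cubes is eventually monotone.

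### A.1 Proof of Lemma 2

All the bounds except the lower Lipschitz bound follow from compactness and Taylor's theorem for $Q_a$ on $\Pi_a\mathcal K$. Suppose that bound fails along pairs $x_n\ne x_n'$. By compactness and injectivity, a subsequence of the pairs has a common limit. Their normalized differences then accumulate at a unit vector in the kernel of the derivative of $Q_a$. This contradicts nonsingularity of the Fisher information. ∎

### A.2 An upper criterion

Let $g_1,\dots,g_n$ be linear forms in $g$ with variance at most one. Cauchy–Schwarz and $\mathbb Ee^{g_i^2/4}\le\sqrt2$ give
$$\mathbb E\max_ig_i^2\le\min\{d,4\log(2n)\}.\tag{9}$$

**Lemma 7.** *Suppose that for every $r$, $v\in\mathcal K$, and $M$ there is a random variable $\Theta\ge0$ with $\mathbb E\Theta^2\le b$ and*
$$\xi_a\le\sqrt{I_a}\,(\Theta+\kappa\Delta_a(v)\|g\|)\quad\text{for all }a.$$
*Then $\gamma G_{\mathcal K}(\gamma)\le b+\mathbb E(\kappa^2\|g\|^2-\gamma/2)_+$. The last term tends to zero as $\gamma\to\infty$.*

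*Proof.* By the arithmetic–geometric mean inequality and $\Delta_a\le1$,
$$\xi_a-\Delta_a\le\tfrac12(\gamma I_a-\Delta_a)+\Theta^2/\gamma+\Delta_a\big(\kappa^2\|g\|^2/\gamma-\tfrac12\big).$$
Maximize over $a$, take expectations, and subtract $\phi_\gamma(M)\ge0$. ∎

### A.3 Proof of Lemma 1

Nonnegativity follows from $M=0$. The gradient $\nabla f_a$ is the covariance of the reward with the score, so
$$\langle\nabla f_a,x\rangle^2\le\operatorname{Var}(r(a,y))\,x^\top F_ax\le\tfrac14x^\top F_ax.\tag{10}$$
Thus $\operatorname{Var}\xi_a\le I_a/4$. Lemma 7 with $\kappa=0$, together with (9), proves the upper bound.

Fix $\eta\in(0,1)$. Let $\hat g$ be the conditional expectation of $g$ given a finite partition, fine enough that $\mathbb E\|g-\hat g\|^2\le\eta^2$. Define $\widehat G$ by (1) with $\hat g$ in place of $g$. Jensen's inequality gives $0\le\widehat G\le G_{\mathcal K}$. The expectation in $\widehat G$ is a finite sum, so $\gamma\widehat G(\gamma)$ is definable. It is bounded, and therefore converges.

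The function $Y(x)=\max_a\{\langle\nabla f_a,Mx\rangle-\Delta_a\}$ is convex. By (10), $Y(x)\le\phi_\gamma(M)+\|x\|^2/(16\gamma)$. Hence
$$\begin{aligned}W(M)&\le(1-\eta)\,\mathbb EY\Big(\frac{\hat g}{1-\eta}\Big)+\eta\,\mathbb EY\Big(\frac{g-\hat g}\eta\Big)\\&\le\phi_\gamma(M)+(1-\eta)\widehat G\big((1-\eta)^2\gamma\big)+\eta/\gamma.\end{aligned}$$
It follows that $\limsup\gamma G_{\mathcal K}\le(1-\eta)^{-1}\liminf\gamma G_{\mathcal K}+\eta$. Let $\eta\to0$. ∎

This proof uses only positivity and analyticity, so Lemma 1 also applies to the model of Theorem 3.

## B SEQUENTIAL LOWER BOUND

Choose a polytope $\mathcal K_1$ with $\Psi:=\Psi_d(\mathcal K_1)\ge\Psi_d/2$ for all $d$. Let $\mathcal K_0$ contain $\mathcal K_1$ in its interior. For a universal $C_3$ fixed below, set
$$J=\lfloor\tfrac1{10}\log_4T\rfloor,\qquad\gamma=C_3\sqrt{\Psi T/(dJ)},\qquad\varepsilon=\Psi/\gamma.$$
We show that every learner has regret at least $T\varepsilon/16$ under a suitable prior. This is the required order.

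### B.1 A bounded witness

Let $u$ be uniform on the sphere of radius $\sqrt d$. For given $r,v,M$, write $\Delta_a=\Delta_a(v)$, define $Y$ as in Section A.3, and put $h(\rho)=\mathbb EY(\rho u)$. This function is even and convex, with $h(0)=0$.

**Lemma 8.** *For large $T$ there are $r$, $v\in\mathcal K_1$, and $M$ such that, for a universal $C_2\ge1$,*
$$h(1)\ge\varepsilon/4,\quad h(8)\le C_2\varepsilon,\quad\gamma I_a\le C_2(\Delta_a+\varepsilon)\ \text{ for all }a,\quad\|M\|_{\rm op}^2\le\kappa/\gamma.$$

*Proof.* By Lemma 1, $\Psi/2<pG_{\mathcal K_1}(p)\le2\Psi$ for large $p$, and $G_{\mathcal K_1}(p)\le2\Psi/p+\kappa/p^2$ for all $p$. Choose $r,v,M_0$ with $W(M_0)-\phi>\varepsilon/2$, where $\phi=\phi_\gamma(M_0)$. Applying (1) at price $\gamma/2$ gives $W(M_0)\le4\varepsilon+\phi/2$. Hence $\phi\le8\varepsilon$.

Write $g=\varrho u$ with $\varrho\ge0$ independent of $u$. Then $\mathbb E\varrho\ge1/2$ and $\mathbb E\varrho^6\le15$. Let $h_0$ be the function $h$ for $M_0$. By Jensen's inequality and (1),
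$$h_0(\rho)\le W(2\rho M_0)\le G_{\mathcal K_1}\big(\gamma/(4\rho^2)\big)+\phi\le16(1+\rho^4)\varepsilon.$$
Consequently,
$$\varepsilon/2<\mathbb Eh_0(\varrho)\le h_0(44)+32\varepsilon\,\mathbb E\varrho^6/44^2\le h_0(44)+\varepsilon/4.$$
The matrix $M=44M_0$ satisfies the first three claims.

Finally, project its columns onto the sum of the ranges of the $\Pi_a$. This changes no $\xi_a$ or $I_a$. On that subspace $\sum_aF_a(v)\succeq I/\kappa$, which gives the last claim. ∎

### B.2 Construction

Let $\omega_1,\dots,\omega_J$ be independent standard Gaussian vectors conditioned on $[-1,1]^d$. Define
$$\zeta_j=3\sum_{i\ge j}4^{j-i}\omega_i,\qquad\pi_j=3\sum_{i<j}4^{1-i}\omega_i,\qquad\theta=\frac{\zeta_1}{4\sqrt d}.$$
Then $\|\zeta_j\|\le4\sqrt d$. Each coordinate of $\omega_j$ has mean absolute value at least $1-e^{-1/2}>1/3$. By Jensen's inequality, $\mathbb E\|\zeta_j\|\ge3\mathbb E\|\omega_j\|\ge\sqrt d$.

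Split the horizon into $J$ consecutive stages of length at most $2T/J$. Let $O_t$ be independent Haar orthogonal matrices. In stage $j$, use the reward $r$ and
$$X_t=4^j\sqrt d\,MO_t,\qquad b_t=v-4^{j-1}MO_t\pi_j.$$
Then $w_t=v+MO_t\zeta_j$. Both $\|X_t\|_{\rm op}$ and $\|w_t-v\|$ are at most $\kappa T^{1/10}\sqrt{d/\gamma}$, which tends to zero uniformly over $d\le T^{1/10}$. For large $T$, every realization is therefore an admissible oblivious instance.

For a round $t$ in stage $j$, let $\mathcal H_t$ consist of the learner's random seed, $\omega_1,\dots,\omega_{j-1}$, and all earlier rotations and outcomes. Put
$$\widehat\zeta_t=\mathbb E[\zeta_j\mid\mathcal H_t],\qquad\rho_t=\|\widehat\zeta_t\|/\sqrt d\le4.$$
The action $a_t$ is a function of $(\mathcal H_t,O_t)$, and $O_t$ is independent of $(\mathcal H_t,\zeta_j)$.

### B.3 Regret and information

The linearized regret of action $a$ is
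$$\widetilde\Delta_t(a)=Y(O_t\zeta_j)-\langle\nabla f_a(v),MO_t\zeta_j\rangle+\Delta_a.$$
By Jensen's inequality, the first term has mean at least $h(1)$. For $a=a_t$, conditioning on $(\mathcal H_t,O_t)$ shows that the remaining terms have mean at least $-\mathbb EY(O_t\widehat\zeta_t)=-\mathbb Eh(\rho_t)$. Convexity of $h$ gives
$$\mathbb E\widetilde\Delta_t(a_t)\ge\varepsilon/4-C_2\varepsilon\,\mathbb E\rho_t.\tag{11}$$

Also, $2\widetilde\Delta_t(a)-\Delta_a\ge2Y(O_t\zeta_j)-Y(2O_t\zeta_j)$ for every $a$. Thus any random action $a$ satisfies
$$\mathbb E\Delta_a\le2\mathbb E\widetilde\Delta_t(a)+C_2\varepsilon.\tag{12}$$

Next we bound $\rho_t$. Let $\Omega=(\omega_j,\dots,\omega_J)$, so that $\zeta_j=A\Omega$ with $\|A\|_{\rm op}^2\le10$. Given $\omega_1,\dots,\omega_{j-1}$, the contexts through stage $j$ do not depend on $\Omega$. The posterior of $\Omega$ is therefore its prior reweighted by $\ell=\prod_{s<t}P_{a_s}(y_s\mid w_s)$.

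The prior is centered and 1-sub-Gaussian by Hoeffding's lemma. The entropy variational formula and the log-Sobolev inequality give
$$\|\mathbb E[\Omega\mid\mathcal H_t]\|^2\le2\,\mathrm{KL}(\text{posterior}\,\|\,\text{prior})\le\mathbb E\big[\|\nabla_\Omega\log\ell\|^2\mid\mathcal H_t\big].$$
If round $s$ lies in stage $i(s)$, then
$$\nabla_\Omega\log\ell=A^\top\sum_{s<t}4^{i(s)-j}O_s^\top M^\top\sigma_{a_s}(y_s;w_s).$$
Given $\Omega$, the summands are martingale differences. Using (5),
$$\mathbb E\|\widehat\zeta_t\|^2\le200\sum_{s<t}16^{i(s)-j}\,\mathbb EI_{a_s}.$$
Summing over rounds and stages yields
$$\frac1T\sum_t\mathbb E\rho_t^2\le\frac{430}{dJ}\sum_t\mathbb EI_{a_t}.\tag{13}$$

Let $\widetilde R=\sum_t\mathbb E\widetilde\Delta_t(a_t)$, and suppose that $\widetilde R\le T\varepsilon/8$. Lemma 8 and (12) give
$$\sum_t\mathbb EI_{a_t}\le3C_2^2T\varepsilon/\gamma=3C_2^2dJ/C_3^2.$$
For a large universal $C_3$, the left side of (13) is then below $(8C_2)^{-2}$. By (11), $\widetilde R>T\varepsilon/8$, a contradiction.

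### B.4 Return to the nonlinear model

By Lemmas 2 and 8, the linearization error of $f_a(w_t)$ is at most $\kappa dI_a\le\eta(\Delta_a+\varepsilon)$, where $\eta=\kappa d/\gamma\to0$. Let $\tilde a$ be an action with $\widetilde\Delta_t(\tilde a)=0$. Then
$$\Delta_{a_t}(w_t)\ge\widetilde\Delta_t(a_t)-\eta(\Delta_{\tilde a}+\Delta_{a_t}+2\varepsilon).$$
Applying (12) to both actions,
$$\mathbb ER_T\ge(1-2\eta)\widetilde R-2\eta(C_2+1)T\varepsilon\ge T\varepsilon/16.$$
Worst-case regret is at least this prior average, which completes the proof of Theorem 1. ∎

## C COMPUTING THE RATIO

For the lower bounds, let $\mathcal B$ be a set of optimal actions at $(r,v)$. Optimizing the scale of $M$ in (1) gives
$$\Psi_d\ge\frac{(\mathbb E\max_{a\in\mathcal B}\xi_a)^2}{4\max_{a\in\mathcal A}I_a}.\tag{14}$$
For each $K\ge2$ there are unit vectors $x_1,\dots,x_K\in\mathbb R^d$ with
$$\big(\mathbb E\max_i\langle x_i,g\rangle\big)^2\ge c\min\{d,\log K\}.\tag{15}$$
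Indeed, take all normalized sign vectors in $\min\{d,\lfloor\log_2K\rfloor\}$ coordinates, with repetitions if needed.

### C.1 Generalized linear bandits

Here $\Pi_a$ selects coordinate $a$, and $\operatorname{Var}\xi_a=\mu(v_a)(1-\mu(v_a))I_a$. Lemma 7 and (9) give the upper bound. For the lower bound, take all $v_a$ equal, let $M$ have rows $x_a$, and apply (14) and (15).

### C.2 Logit assortments

Here $\Pi_a$ selects the coordinates in $a$. Let $p_i$ be the choice probabilities, with $i=0$ denoting no purchase. Put $z_i=(Mg)_i$ and $z_0=0$. Write $z_i-z_j=s_{ij}g_{ij}$, where $g_{ij}$ is standard normal. Then $\xi_a$ is the covariance of revenue and $z$ under $p$, and $I_a=\frac12\sum_{i,j}p_ip_js_{ij}^2$. Therefore
$$\xi_a^2\le\tfrac18\sum_{i,j}p_ip_js_{ij}^2g_{ij}^2\le\tfrac14I_a\max_{i,j}g_{ij}^2.$$
Lemma 7 and (9) give $\Psi_d\le C\min\{d,\log N\}$.

For the lower bound, set every revenue to one and every $v_i=-\log k$. All assortments of size $k$ are optimal. Form $K=\lfloor N/k\rfloor$ disjoint groups of size $k$. Give every item of group $i$ the row $x_i$ of $M$, and give the remaining items zero rows.

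Group $i$ then has $\xi=\langle x_i,g\rangle/4$, and every $I_a$ is at most one. If $k\le\sqrt N$, then $K\ge2$ and $\log K\asymp\log N$. Now apply (14) and (15).

### C.3 Episodic MDPs

A policy $\pi$ uses one transition row for each step and state, apart from step one, where it uses only the initial state's row. Each of these rows is reached with positive probability. Assumption 1 therefore holds with $\Pi_\pi$ selecting them.

Put $N=H\min\{SA,A^H\}$. Then $\log N\asymp\min\{\log(SAH),H\log A\}$.

**Upper bound.** Index rows by $e=(h,s,u)$, and let $\mu^\pi_e$ be the probability that $\pi$ uses row $e$. Let $\dot P_e$ be the derivative of this row in direction $Mg$, and let $i_e=\mathbb E\sum_{s'}\dot P_e(s')^2/P_e(s')$. With $V^\pi$ and $V^\star$ the policy and optimal value functions,
$$\xi_\pi=\sum_e\mu_e^\pi\langle\dot P_e,V^\pi_{h+1}\rangle,\qquad I_\pi=\sum_e\mu_e^\pi i_e.$$
From step two onward, every state has probability at least $1/\kappa$. Hence $\|V_{h+1}^\pi-V_{h+1}^\star\|_\infty\le\kappa\Delta_\pi$.

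Let $\tau_e\le1$ be the variance of $V^\star_{h+1}$ under $P_e$. The Gaussian variable $\langle\dot P_e,V_{h+1}^\star\rangle$ has variance at most $\tau_ei_e$. Write it as $\sqrt{\tau_ei_e}\,g_e$ with $\operatorname{Var}g_e\le1$. Cauchy–Schwarz gives
$$\xi_\pi\le\sqrt{I_\pi}\,(\Theta+\kappa\Delta_\pi\|g\|),\qquad\Theta^2=\max_\pi\sum_e\mu_e^\pi\tau_eg_e^2.$$

Rewards are nonnegative, so $0\le P_eV_{h+1}^\star\le V_h^\star(s)\le1$. Writing $e_h$ for the row used at step $h$,
$$\begin{aligned}\sum_e\mu_e^\pi\tau_e&\le1+\mathbb E_\pi\sum_h\big[V_h^\star(s_h)^2-(P_{e_h}V_{h+1}^\star)^2\big]\\&\le1+2\mathbb E_\pi\sum_h\big[V_h^\star(s_h)-V_{h+1}^\star(s_{h+1})\big]\le3.\end{aligned}$$
Thus $\mathbb E\Theta^2\le3d$.

Each $\mu^\pi_e$ is at most one, and at most $A^H$ times its value under uniformly random actions. Hence $\sum_e\max_\pi\mu_e^\pi\le N$. For $\lambda=4\log N$,
$$\mathbb E\Theta^2\le3\lambda+N\max_e\mathbb E(g_e^2-\lambda)_+\le3\lambda+6Ne^{-\lambda/4}\le C\log N.$$
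Lemma 7 gives $\Psi_d\le C\min\{d,\log N\}$.

**Lower bound.** Use two absorbing states $+$ and $-$, with terminal rewards one and zero. The other $S-2$ states, including the initial one, are *neutral* and have terminal reward $1/2$. All step rewards vanish.

Call a neutral row an *arm* if it moves to $+$ or $-$ with equal probability. Every other neutral row moves deterministically to a neutral state. Two layouts are available:

- Stay in one neutral state and offer one arm at each step. This gives $H$ arms.
- Branch for $H-1$ steps and make every neutral row of the last step an arm. This gives $A\min\{S-2,A^{H-1}\}$ reachable arms.

The larger count $K$ satisfies $K\ge2$ and $K^2\ge N/3$.

Mix every row with the uniform distribution, with weight $\eta>0$, to make it strictly positive. By the symmetry between $+$ and $-$, every policy has value $1/2$, so all policies are optimal. Let $Mg$ move probability $\langle x_i,g\rangle$ from $-$ to $+$ in arm $i$, to first order.

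As $\eta\to0$, a policy leading to arm $i$ has $\xi_\pi\to\langle x_i,g\rangle$ and $I_\pi\to4$. A policy leading to no arm has $I_\pi\to0$. Equations (14) and (15) give $\Psi_d\ge c\min\{d,\log N\}$. This completes the proof of Theorem 2. ∎

## D A MODEL WITH CURVED LEVEL SETS

We use a shifted rank-one bandit (Katariya et al., 2017). Let
$$w=(w_0,x,z)\in(\tfrac14,\tfrac34)\times(-\tfrac12,\tfrac12)^{2n}.$$
Action $(i,j)\in[n]^2$ gives a Bernoulli reward with mean $w_0+x_iz_j$. The gradient of the mean never vanishes, so the Fisher information has rank one. Lemma 1 gives $\Psi_d\le\log(2n^2)$. Let $\mathcal K$ contain a neighborhood of $(\frac12,0,0)$.

**Construction.** For a small universal $c_0$, set
$$k=\Big\lfloor\frac d{2n}\Big\rfloor,\quad J=\Big\lfloor\frac{\log T}{10\log n}\Big\rfloor,\quad N=\Big\lfloor\frac T{kJ}\Big\rfloor,\quad\delta=\frac{c_0n}{\sqrt N}.$$
Use $k$ independent blocks of $2n$ coordinates, one after another. Each block has $J$ stages of $N$ rounds. Leftover rounds have $w_t=(\frac12,0,0)$.

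For one block, draw independent uniform pairs $(i_l,j_l)$ for $l\le J$, and put
$$\zeta_l=\sum_{l'\ge l}n^{l-l'}(e_{i_{l'}},e_{j_{l'}}).$$
The corresponding block of $\theta$ is $\zeta_1/(2\sqrt k)$, so $\|\theta\|\le1$. In stage $l$, let $X_t$ select this block and multiply it by $2\sqrt{k\delta}\,n^{l-1}$. Choose $b_t$, using only the earlier pairs, so that $w_t=(\frac12,\sqrt\delta\,\zeta_l)$. As in Section B.2, these contexts are admissible for large $T$.

The entries of $\zeta_l$ at $i_l$ and $j_l$ lie in $[1,16/15]$, and all others lie in $[0,1/15]$. Hence arm $(i_l,j_l)$ is optimal in stage $l$ by a margin of at least $\delta/2$.

**Testing.** Fix a block and a stage $l$, and condition on the other blocks and the earlier pairs. Let $\mathbb P_\zeta$ be the law of the history through this stage when $\zeta_l=\zeta$. Let $\mathbb P_0$ be its law when $\zeta_l$ is replaced by zero. The contexts are the same under both laws.

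In an earlier stage $l'$ of the block, the reward means differ by at most $3\delta n^{l'-l}$. In stage $l$, the squared difference at any fixed arm has average at most $C\delta^2/n^2$ over $\zeta_l$. All means lie in $[\frac14,\frac34]$, so the chain rule gives
$$\mathbb E_{\zeta_l}\mathrm{KL}(\mathbb P_0\|\mathbb P_{\zeta_l})\le CN\delta^2/n^2=Cc_0^2.$$
For small $c_0$, Pinsker's inequality makes the average total variation distance at most $1/4$.

Under $\mathbb P_0$, each round selects the random pair $(i_l,j_l)$ with probability $n^{-2}$. Under the true prior, it therefore selects that pair with probability at most $1/2$. Each stage contributes regret at least $N\delta/4$, and
$$\mathfrak R_T\ge kJN\delta/4\ge cn\sqrt{kJT}\ge c'\sqrt{(n/\log n)\,dT\log T}.$$
This proves Theorem 3. ∎
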